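# A Short Proof of Validity for the Closeness-of-influence Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehrabi and Rossi (2023) introduced a test of whether two features have nearly the same influence on a response. Their main theorem bounds its type I error at every sample size, for every score function and every conditional law $\mathcal L(Y|X)$. We give a short proof based on one cancellation. Under the null hypothesis, the data density lies above an explicit swap-invariant function of large mass, and this function contributes nothing to the bias of the statistic. The tail bound then follows from Markov's inequality, with no concentration theorem quoted. The argument also lowers the tolerance term in the threshold to its smallest possible value. Separately, we correct a constant in the accompanying power guarantees.

## 1 Introduction

In a linear model, two features act alike on the response when their coefficients agree. Without a model, one can ask instead how much the conditional law of the response changes when the two features trade places. Mehrabi and Rossi (2023), cited below as MR, test whether this change is at most $\tau$ in average total variation. They swap the two features in half of the sample and compare scores across the halves. Their central result, Theorem 2.3, is that this test has the prescribed level in finite samples. This note concerns the following question:

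> *(∗) Can the validity of the test be derived directly from an exact symmetry, even though the null hypothesis asserts only an approximate one?*

We show that it can. Two pointwise minima extract an exactly symmetric part of the data distribution, and on this part each comparison of scores is a fair coin.

### 1.1 Motivation Behind Question (∗)

The proof in MR (Appendix A.1) has three stages.

- It conditions on one data point and on the response of a second, and bounds the bias of a comparison by a distance between laws of $X$ given $Y$.
- Since the hypothesis concerns $Y$ given $X$, it converts that bound to a distance between joint laws, which it splits through an intermediate law.
- It invokes Hoeffding's inequality around the unknown mean and recenters at $1/2$.

Our proof also bounds a bias and then a tail. However, one cancellation replaces the first two stages, so the reverse conditioning, the distance between joint laws and the intermediate law all disappear. A one-line estimate for a random sign replaces Hoeffding's inequality.

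### 1.2 Related Work

We know of no proof of the theorem other than the one in MR. Our ingredients have clear precedents. The minimum of two densities is the basis of maximal coupling (see Lindvall, 1992). The mean of the test statistic is an area under an ROC curve (Bamber, 1975). For two laws at total variation distance $\varepsilon$, this area is at most $1/2+\varepsilon-\varepsilon^2/2$, as Lin et al. (2021) and Sadasivan et al. (2023) show by bounding the whole curve. The closest idea to ours is in Barber et al. (2023, Lemma 1), where two independent maximal couplings bound a failure of exchangeability by $1-(1-\varepsilon)^2$. Our tail estimate uses the exponential moment method of Chernoff (1952).

Three remarks delimit our claims.

1. *(What is new)* The expression $\varepsilon-\varepsilon^2/2$ is known. Our contribution is the direct argument from the conditional null hypothesis, which quotes none of the results above.
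2. *(Ties)* As MR stipulate in their Appendix A.1, ties between scores are broken at random. Some such convention is necessary: if ties counted as wins, a constant score would reject every null hypothesis for large $n$.
3. *(Knowledge of the features)* We make the same assumption as MR, namely a known bound on how far the swap moves $\mathcal L(X)$.

### 1.3 Summary of contributions and organization

- Section 2 states the theorem in a slightly stronger form and shows that the new tolerance term is optimal. The entire proof of the theorem is Appendix A.1.
- Section 3, which the main proof does not use, corrects the power guarantee of MR and shortens their two Gaussian calculations.

### 1.4 Notation

Fix two coordinates $i,j$. For $x\in\mathbb R^d$, let $\bar x$ be $x$ with these coordinates exchanged. For $z=(x,y)$, put $\bar z=(\bar x,y)$. We write $a\wedge b=\min(a,b)$, set $\operatorname{sgn}0=0$, and denote the standard normal distribution function by $\Phi$. For densities $g,h$,
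$$d_{\mathsf{TV}}(g,h)=\tfrac12\int|g-h|=1-\int g\wedge h .$$

## 2 Problem Formulation

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)\in\mathbb R^d\times\mathbb R$, with $n$ even. Write the density of $Z$ as
$$f(z)=p(x)\,p(y|x),$$
where $p(\cdot|x)$ is specified for every $x$. The reference measure $dz$ is invariant under $z\mapsto\bar z$, as Lebesgue and counting measures are.

Working with densities loses no generality. For an arbitrary law with conditional kernel $K_x$, use $\mathcal L(X)+\mathcal L(\bar X)$ as the reference measure in $x$. Given $x$, use $K_x+K_{\bar x}$ as the reference measure in $y$.

### 2.1 Closeness-of-influence testing

Put $D(x)=d_{\mathsf{TV}}\big(p(\cdot|x),p(\cdot|\bar x)\big)$. For a tolerance $\tau\ge0$, the hypotheses are
$$\mathcal H_0:\ \mathbb E D(X)\le\tau,\qquad \mathcal H_A:\ \mathbb E D(X)>\tau. \tag{1}$$
We are given a number $\tau_X\ge d_{\mathsf{TV}}(\mathcal L(X),\mathcal L(\bar X))$.

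**Test statistic.** Fix a measurable score $T:\mathbb R^d\times\mathbb R\to\mathbb R$. For $m\le n/2$, let $S_m\in\{-1,1\}$ be the sign of $T(Z_m)-T(\bar Z_{m+n/2})$, with an independent fair sign used at a tie. The $S_m$ are i.i.d. The statistic of MR is the fraction of positive signs,
$$U_n=\frac12+\frac1n\sum_{m=1}^{n/2}S_m. \tag{2}$$

**Decision rule.** At level $\alpha\in(0,1)$, their test is
$$\psi_n=\mathbb I\left(\Big|U_n-\frac12\Big|\ge\tau+\tau_X+\sqrt{\frac{\log(2/\alpha)}{n}}\right). \tag{3}$$

**Size of the test.** Define
$$\delta=1\wedge(\tau+\tau_X),\qquad b=\delta-\delta^2/2\ \le\ \tau+\tau_X .$$

**Theorem 2.1.** *Under $\mathcal H_0$, for every score $T$ and every $t>0$,*
$$\mathbb P\big(|U_n-\tfrac12|\ge b+t\big)\le2e^{-nt^2}. \tag{4}$$
*In particular, $\mathbb P(\psi_n=1)\le\alpha$.*

The last assertion is Theorem 2.3 of MR. It also shows that their p-value
$$1\wedge2\exp\!\big(-n(|U_n-\tfrac12|-\tau-\tau_X)_+^2\big)$$
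is valid, since this is at most $\alpha$ exactly when $\psi_n=1$. All proofs are in Appendix A.

### 2.2 Sharpness of the tolerance term

By (4), the test keeps its level when $b$ replaces $\tau+\tau_X$ in (3). No smaller constant works.

**Proposition 2.2.** *Suppose $\tau+\tau_X\le1$. There are a score and a distribution, satisfying $\mathcal H_0$ and the bound $\tau_X$, for which $\mathbb EU_n=1/2+b$. If a constant $b'<b$ replaces $\tau+\tau_X$ in (3), the type I error for this example tends to one.*

## 3 Power Analysis

Let $\Delta_T=|\mathbb EU_n-1/2|$. When ties have probability zero, this equals the ordinal dominance integral used in Theorem 3.1 of MR. That theorem asserts power at least $1-\beta$ whenever $\Delta_T\ge\rho_n+\tau_X$, where
$$\rho_n=\tau+\sqrt{\frac{\log(2/\alpha)}n}+2e^{-n\beta^2}.$$
Its proof interchanges the deviation and the probability in Hoeffding's inequality. A valid replacement is
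$$\rho_n^*=\tau+\sqrt{\frac{\log(2/\alpha)}n}+\sqrt{\frac{\log(1/\beta)}n}.$$

**Proposition 3.1.** *Let $\beta\in(0,1)$. If $\Delta_T\ge\rho_n^*+\tau_X$, then $\mathbb P(\psi_n=1)\ge1-\beta$. With $\rho_n$ in place of $\rho_n^*$, this statement is false.*

MR evaluate $\Delta_T$ in two models by differentiating under an integral. Both of their formulas can be read off from the Gaussian distribution directly.

**Linear regression setup.** Let $X\sim\mathsf N(0,I_d)$ and $Y=X^{\mathsf T}\theta^*+\varepsilon$, with independent $\varepsilon\sim\mathsf N(0,\sigma^2)$ and $\sigma>0$. Use $T(x,y)=|y-x^{\mathsf T}\hat\theta|$ for a fixed $\hat\theta$.

**Proposition 3.2.** *With $A=(\theta_i^*-\theta_j^*)(\hat\theta_i-\hat\theta_j)$ and $\sigma_1^2=\sigma^2+\|\theta^*-\hat\theta\|_2^2$,*
$$\Delta_T\ge\frac2\pi\arctan\frac{|A|}{2(\sigma_1^2+|A|)}.$$

**Binary classification.** Let $Y\in\{-1,1\}$ and $X|Y\sim\mathsf N(Y\mu,I_d)$. Use $T(x,y)=yx^{\mathsf T}\hat\theta$ for a fixed $\hat\theta\ne0$.

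**Proposition 3.3.** *In this model,*
$$\mathbb EU_n=\Phi\left(\frac{(\mu_i-\mu_j)(\hat\theta_i-\hat\theta_j)}{\sqrt2\,\|\hat\theta\|_2}\right).$$

The power bound in Proposition 3.1 holds for whatever nonnegative number $\tau_X$ is used in (3). Taking $\tau_X=0$ and inserting these two formulas gives Theorems 3.2 and 3.3 of MR, with $\rho_n^*$ in place of $\rho_n$.

## 4 Concluding Remarks

The test is valid because, with probability at least $(1-\delta)^2$, both points in a comparison come from a swap-invariant part of the distribution. The proof uses only that the swap is a measurable involution. It therefore applies unchanged to exchanging two disjoint blocks of features of equal size, or to reversing the sign of a feature.

## A Proofs of the Theorem and Propositions

### A.1 Proof of Theorem 2.1

Define
$$r(x,y)=\big(p(x)\wedge p(\bar x)\big)\,\big(p(y|x)\wedge p(y|\bar x)\big).$$
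Then $0\le r\le f$ and $r(\bar z)=r(z)$. Integrating first in $y$,
$$w:=\int r\,dz=\int\big(p(x)\wedge p(\bar x)\big)\big(1-D(x)\big)\,dx\ \ge\ 1-\tau_X-\mathbb ED(X).$$
Since also $w\ge0$, the null hypothesis gives $w\ge1-\delta$.

Let $s(z,z')=\operatorname{sgn}\big(T(z)-T(\bar z')\big)$. The map $(z,z')\mapsto(\bar z',\bar z)$ reverses the sign of $s$ and preserves the measure $r(z)r(z')\,dz\,dz'$. Hence $s$ integrates to zero against this measure, and
$$|\mathbb ES_m|=\left|\iint s(z,z')\big[f(z)f(z')-r(z)r(z')\big]\,dz\,dz'\right|\le1-w^2\le2b,$$
because the bracket is nonnegative and has integral $1-w^2$.

For $\lambda>0$ we have $e^{\pm\lambda S_m}=\cosh\lambda\pm S_m\sinh\lambda$. Since $\cosh\lambda\le e^{\lambda^2/2}$ and $\tanh\lambda\le\lambda$,
$$\mathbb Ee^{\pm\lambda S_m}\le(\cosh\lambda)(1+2b\tanh\lambda)\le e^{\lambda^2/2+2b\lambda}.$$
By (2), independence, and Markov's inequality with $\lambda=2t$,
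$$\mathbb P\big(\pm(U_n-\tfrac12)\ge b+t\big)\le\exp\Big(\frac n2\Big(\frac{\lambda^2}2+2b\lambda\Big)-\lambda n(b+t)\Big)=e^{-nt^2}.$$
Adding the two tails proves (4). Taking $t=\sqrt{\log(2/\alpha)/n}$ and using $b\le\tau+\tau_X$ gives $\mathbb P(\psi_n=1)\le\alpha$. ∎

### A.2 Proof of Proposition 2.2

Take $d=2$. At every $x$, let the response be $\mathbb I(x=(1,0))$. Give $X$ the following law.

| $x$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(2,0)$ |
|---|---|---|---|---|
| probability | $1-\delta$ | $\tau/2$ | $\tau/2$ | $\tau_X$ |
| $y$ | $0$ | $1$ | $0$ | $0$ |
| $D(x)$ | $0$ | $1$ | $1$ | $0$ |

Then $\mathbb ED(X)=\tau$ and $d_{\mathsf{TV}}(\mathcal L(X),\mathcal L(\bar X))=\tau_X$.

Let $B$ consist of the points $(x,y)$ in the last three columns. Its image $\bar B$ under the swap is disjoint from $B$, and neither set contains the point in the first column. For $T=\mathbb I_B-\mathbb I_{\bar B}$, the difference $T(Z_1)-T(\bar Z_2)$ is a sum of two independent Bernoulli$(\delta)$ variables. Thus $\mathbb ES_m=1-(1-\delta)^2=2b$ and $\mathbb EU_n=1/2+b$.

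By the law of large numbers, $U_n-1/2\to b$ in probability, while the modified threshold tends to $b'<b$. ∎

### A.3 Proof of Proposition 3.1

We use the inequality of Hoeffding (1963): an average of $N$ independent $[0,1]$-valued variables deviates from its mean by at least $u>0$ in a specified direction with probability at most $e^{-2Nu^2}$.

If $\psi_n=0$, then $U_n$ has deviated from its mean, in the direction of $1/2$, by at least $u=\sqrt{\log(1/\beta)/n}$. With $N=n/2$, this has probability at most $\beta$.

For the counterexample, take $\alpha=\beta=0.1$ and $\tau=0$. Use the classification model with $d=2$, equally likely labels, $\mu=(a,-a)$ and $\hat\theta=(1,-1)$. The law of $X$ is swap-invariant, so $\tau_X=0$ is admissible. Proposition 3.3 gives $\mathbb EU_n=\Phi(2a)$, so for large $n$ we can choose $a=a_n>0$ with $\Delta_T=\rho_n$.

Put $c=\sqrt{\log20}$. Then $\sqrt n\,\rho_n\to c$ and $n\operatorname{Var}U_n\to1/2$. The central limit theorem for bounded triangular arrays gives
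$$\sqrt n\,(U_n-\tfrac12)\Rightarrow\mathsf N(c,\tfrac12).$$
The test rejects when this quantity is at least $c$ in absolute value. Its power therefore tends to $\frac12+\Phi(-2\sqrt2\,c)<0.51$, which is below $1-\beta=0.9$. ∎

### A.4 Proof of Proposition 3.2

The two compared scores are distributed as $\sigma_1|G_1|$ and $\sigma_2|G_2|$, where $G_1,G_2$ are independent standard normals and
$$\sigma_2^2=\sigma^2+\|\theta^*-\bar{\hat\theta}\|_2^2=\sigma_1^2+2A.$$
The polar angle of $(|G_1|,|G_2|)$ is uniform on $(0,\pi/2)$, so $\mathbb EU_n=\frac2\pi\arctan(\sigma_1/\sigma_2)$. Therefore
$$\tan\frac{\pi\Delta_T}2=\frac{|\sigma_1-\sigma_2|}{\sigma_1+\sigma_2}=\frac{2|A|}{(\sigma_1+\sigma_2)^2}\ge\frac{|A|}{\sigma_1^2+\sigma_2^2}\ge\frac{|A|}{2(\sigma_1^2+|A|)}.\qquad∎$$

### A.5 Proof of Proposition 3.3

We have $YX\sim\mathsf N(\mu,I_d)$. Hence $T(Z_1)-T(\bar Z_2)$ is normal, with variance $2\|\hat\theta\|_2^2$ and mean
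$$\hat\theta^{\mathsf T}(\mu-\bar\mu)=(\mu_i-\mu_j)(\hat\theta_i-\hat\theta_j).$$
The probability that it is positive equals $\mathbb EU_n$, which gives the formula. ∎
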